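# Nested Alternating Minimization with Extrapolation: Quadratic Convergence for Non-convex and Non-smooth Problems without Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested alternating minimization with FISTA converges globally when its subproblems are uniformly strongly convex. However, no matter how many inner iterations are used, it can converge more slowly than any prescribed power of the iteration counter. We show that nesting its sweeps inside two levels of extrapolation removes this obstruction. On non-convex and non-smooth problems with semi-algebraic or globally subanalytic data, and under a mild boundedness condition, the resulting scheme converges globally to a critical point and attains accuracy $\varepsilon$ within $O(\log\log(1/\varepsilon))$ sweeps. The Kurdyka–Łojasiewicz exponent is arbitrary, and we assume no strong convexity, error bound, strict complementarity or isolatedness of critical points. A hybrid version finds its own parameters. The result applies to every instance of nonnegative matrix factorization.

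**Keywords** Non-convex and non-smooth optimization · Alternating minimization · Nested algorithms · FISTA · Extrapolation · Superlinear convergence

**Mathematics Subject Classification** 90C26 · 90C30 · 65B05 · 32B20

## 1 Introduction

Many models in imaging and data analysis minimize a smooth coupling term plus non-smooth terms that act on separate blocks of variables. Neither part needs to be convex. The accepted goal is therefore global convergence, that is, convergence of the whole sequence of iterates to one critical point.

The standard tool is alternating minimization (AM), which updates one block at a time. A block subproblem can be approximated by a single proximal gradient step, as in PALM [6], or by several steps of a nested algorithm. Gur, Sabach and Shtern developed a convergence theory for the second option, called nested alternating minimization (NAM) [13]. In [14] they extended it to non-smooth subproblems treated by FISTA [4]. Their theorem uses exponentially growing numbers of inner iterations and requires strong convexity moduli that stay away from zero. When the moduli cannot be controlled, as in nonnegative matrix factorization (NMF), their hybrid scheme reverts to a descent method.

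The purpose of nesting is speed. The experiments in [14] show a gain, but no rate is proved there. We ask how fast a nested scheme can be on this class of problems, degenerate instances included.

The known answers depend on the Kurdyka–Łojasiewicz (KL) exponent $\theta$ at the limit. Proximal and alternating methods converge linearly if $\theta\le 1/2$, and at the rate $k^{-(1-\theta)/(2\theta-1)}$ otherwise [2, 3, 6]. Faster methods need further regularity:

- The heavy ball method accelerates locally on smooth functions with $\theta=1/2$ [15].
- Nearly linear first-order rates are known under quadratic growth with additional non-smooth structure [9], and under fourth-order growth for smooth functions [8].
- The guarantees for cubic regularization are superlinear for $\theta<2/3$, but sublinear for $\theta>2/3$ [23].

A recent alternating framework with second-order steps [22] is also analyzed through the KL property. We know of no earlier method with even a linear rate on the whole semi-algebraic class considered below.

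### 1.1 Our Contribution

We create the strong convexity required in [14] by adding a term $\frac\lambda2\|x-c\|^2$, and then remove this term doubly exponentially fast. An inner extrapolation combines consecutive NAM sweeps at a fixed $\lambda$. An outer extrapolation predicts where to start at the next $\lambda$.

- **Quadratic convergence for every KL exponent.** For almost every anchor $c$, the outer iterates converge R-quadratically to a critical point of the original problem, at a fixed number of sweeps per outer iteration (Theorem 3.1). Only the anchor, which is a parameter of the algorithm, has to be generic. The problem may be degenerate.
- **A hybrid scheme.** Three computable tests find suitable parameters automatically. The total number of sweeps needed for accuracy $\varepsilon$ is $O(\log\log(1/\varepsilon))$ (Theorem 3.2). This is the order achieved by Newton's method at a non-degenerate minimizer of a smooth function.
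- **Applications.** The result covers all instances of NMF and of the deblurring model in [14]. We also show that no choice of inner iteration counts gives the original NAM scheme a linear rate in general (Sect. 4).

Several ingredients are borrowed. The inner extrapolation is a regularized form [17] of Anderson's method [1]. Quadratic convergence of such cycles at regular fixed points is a classical theme [18], and they were applied to coordinate descent in [5]. Generic homotopies go back to [7], and generic regularity of linearly perturbed semi-algebraic problems to [11]. Extrapolation along a penalty path appears in [12].

The closest idea is the power series endgame of Morgan, Sommese and Wampler [16], which uses fractional powers of a homotopy parameter to compute singular solutions of analytic equations. See also [19] for complementarity problems. Our contribution is to show that such an endgame can be reached from any feasible starting point, and then carried out by alternating proximal sweeps alone, on general non-convex and non-smooth problems.

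Section 2 presents the scheme and Sect. 3 analyzes it. Section 4 contains examples and Sect. 5 concludes. Technical proofs are given in the appendices.

## 2 The Extrapolated NAM Scheme

We consider the problem

$$\min_{x\in\mathbb R^n}\ F(x)\equiv G(x)+\sum_{i=1}^p g_i(x_i),\tag{P}$$

where $x=(x_1,\dots,x_p)$ and $x_i\in\mathbb R^{d_i}$. This is the model of [14], with the block $\mathbf u$ of that paper counted among the $x_i$. We write $x_{-i}$ for the blocks other than $x_i$. A point $x$ is critical if $0\in\partial F(x)$, where $\partial$ is the limiting sub-differential.

We call a set or function *definable* if it is globally subanalytic [20, 21]. This class contains the semi-algebraic functions and the restrictions of real analytic functions to compact boxes.

**Assumption 1**

(a) $G$ is of class $C^3$. Each $g_i\colon\mathbb R^{d_i}\to(-\infty,\infty]$ is proper and lower semi-continuous. The functions $F,g_1,\dots,g_p$ are bounded from below.

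(b) The map $x_i\mapsto\nabla_iG(x)$ is $L_i(x)$-Lipschitz continuous, where $L_i$ is a positive $C^2$ function that does not depend on $x_i$.

(c) The functions $G$, $g_i$ and $L_i$ are definable.

For $\ell>0$, let $P_i(w,\ell)$ be a minimizer of $g_i+\frac\ell2\|\cdot-w\|^2$. Ties are broken by a definable rule, for example lexicographically. Given an anchor $c\in\mathbb R^n$ and $\lambda\ge0$, we set

$$G_\lambda=G+\tfrac\lambda2\|\cdot-c\|^2,\qquad F_\lambda=F+\tfrac\lambda2\|\cdot-c\|^2,\qquad \ell_i=L_i(x)+2\lambda .$$

The proximal gradient step in block $i$ is

$$T_{\lambda,i}(x)=P_i\big(x_i-\ell_i^{-1}\nabla_iG_\lambda(x),\ \ell_i\big),$$

and we write $T_\lambda=(T_{\lambda,1},\dots,T_{\lambda,p})$.

Block $i$ is *convex* if $g_i$ is convex and $G$ is convex in $x_i$. For each convex block we fix any number $j_i\in\{1,2,\dots,\infty\}$ of inner iterations, where $\infty$ stands for exact minimization. For the other blocks we take $j_i=1$. The FISTA coefficients are $\beta_j=(\tau_{j-1}-1)/\tau_j\in[0,1)$, where $\tau_0=1$ and $\tau_j=\big(1+\sqrt{1+4\tau_{j-1}^2}\big)/2$.

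> **Algorithm 1** One NAM sweep $S_\lambda(x)$, for $\lambda>0$ and $x\in\mathbb R^n$
>
> For $i=1,\dots,p$, update $x_i$ as follows, and then return $x$.
>
> 1. If $j_i=\infty$, replace $x_i$ by the minimizer of $G_\lambda(\cdot,x_{-i})+g_i$.
> 2. Otherwise, set $z^0=\tilde z^0=x_i$ and compute, for $j=1,\dots,j_i$,
> $$z^{j}=T_{\lambda,i}(\tilde z^{j-1},x_{-i}),\qquad \tilde z^{j}=z^{j}+\beta_j(z^{j}-z^{j-1}).$$
> Replace $x_i$ by $z^{j_i}$.

We turn to the inner extrapolation. Let $\mu=n$, or $\mu=n-d_1+1$ if $j_1=\infty$. For $\eta>0$, a *$(\lambda,\eta)$-cycle* started at $v^0$ performs $\mu+1$ possibly inexact sweeps:

$$\|v^{j+1}-S_\lambda(v^j)\|\le\eta,\qquad j=0,\dots,\mu .$$

It returns $\sum_{j=0}^\mu\alpha_jv^j$, where $\alpha$ solves the least squares problem

$$\min_{\alpha_0+\dots+\alpha_\mu=1}\ \Big\|\sum_{j=0}^\mu\alpha_j(v^{j+1}-v^j)\Big\|^2+\big(\|v^1-v^0\|^2+\eta\big)^2\|\alpha\|^2 .\tag{1}$$

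The outer extrapolation is polynomial in the variable $t=\lambda^{1/q}$.

> **Algorithm 2** Extrapolated NAM
>
> 1. **Input:** $c\in\mathbb R^n$, $x^{\rm in}\in\operatorname{dom}F$, integers $q\ge1$ and $r\ge2$, and $s_0\in(0,1/2]$. Set $s_k=s_0^{2^k}$ and $\lambda_k=s_k^q$.
> 2. Starting from $x=x^{\rm in}$, repeat $x\leftarrow S_{\lambda_0}(x)$ until $F_{\lambda_0}(x)-F_{\lambda_0}(S_{\lambda_0}(x))\le s_0^{3r}$. Let $\pi_{-1}$ be the constant polynomial $x$.
> 3. For $k=0,1,2,\dots$, perform steps 4–7.
> 4. Set $(h_k,\nu_k)=(s_0^r,\,r)$ if $k=0$, and $(h_k,\nu_k)=(s_k/2,\,2)$ otherwise.
> 5. For $l=0,\dots,r-1$, set $t_l=s_k-lh_k/r$. Obtain $y^{k,l}$ by $\nu_k$ consecutive $(t_l^q,\,s_k^{2r^2})$-cycles started at $\pi_{k-1}(t_l)$.
> 6. Let $\pi_k$ be the polynomial of degree less than $r$ with $\pi_k(t_l)=y^{k,l}$ for all $l$.
> 7. Set $y^k=y^{k,0}$ and $x^k=T_{\lambda_k}(y^k)$.

**Remark 2.1** (i) As in FISTA, each extrapolated point is an affine combination of earlier points. No second derivatives or active sets are computed. An outer iteration $k\ge1$ consists of $2r(\mu+1)$ sweeps, one evaluation of $T_{\lambda_k}$ and a fixed amount of linear algebra.

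(ii) Suppose that $G$ is only real analytic, the $g_i$ are as above, and a level set $\{F\le\bar F\}$ is bounded. Choose a compactly supported semi-algebraic $C^3$ function $\chi\colon\mathbb R^n\to[0,1]$ that equals one near this set, and a constant $M>\bar F-\sum_i\inf g_i$. Replacing $G$ by $\chi G+(1-\chi)M$ changes neither the level set nor $F$ near it. Assumption 1 then holds with constant $L_i$.

## 3 Convergence Analysis

Assumption 1 is in force throughout. Since $P_i$ may be discontinuous, we need a closed notion of a fixed point. Let $\mathcal P_i$ be the closure of the graph of $P_i$ in $\mathbb R^{d_i}\times(0,\infty)\times\mathbb R^{d_i}$. For $\lambda\ge0$, define

$$X_\lambda=\big\{x:\ \big(x_i-\ell_i^{-1}\nabla_iG_\lambda(x),\,\ell_i,\,x_i\big)\in\mathcal P_i\ \text{ for all } i\big\}.$$

The relation $x\in X_\lambda$ is closed in $(x,\lambda)$. By lower semi-continuity, $(w,\ell,z)\in\mathcal P_i$ implies that $z$ minimizes $g_i+\frac\ell2\|\cdot-w\|^2$. Hence each $x\in X_\lambda$ satisfies, with $\zeta=-\nabla G_\lambda(x)$,

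$$g_i(z)\ge g_i(x_i)+\langle\zeta_i,z-x_i\rangle-\tfrac{\ell_i}2\|z-x_i\|^2\qquad\text{for all } z \text{ and } i.\tag{2}$$

In particular, $x$ is critical for $F_\lambda$. We fix a level $\bar F>\inf F$ and write $Y_\lambda=X_\lambda\cap\{F_\lambda\le\bar F\}$. The next condition replaces the customary assumption that the iterates are bounded.

**Assumption 2** The set $\bigcup_{0<\lambda\le1}Y_\lambda$ is bounded.

This holds for all $c$ and $\bar F$ if $F$ has bounded level sets. Section 4 verifies it for NMF and for solvable convex problems.

We first show that suitable parameters $q$, $r$ and $s_0$ exist, and then remove the need to know them.

### 3.1 Quadratic Convergence

**Theorem 3.1** *There is a Lebesgue null set $\mathcal N\subset\mathbb R^n$ with the following property. If $c\notin\mathcal N$ and Assumption 2 holds, then there are $\bar q,K\in\mathbb N$ and $\bar s,C>0$ such that, whenever*

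$$q \text{ is a multiple of } \bar q,\qquad r\ge20Kq,\qquad s_0\le\bar s,\qquad F_{\lambda_0}(x^{\rm in})\le\bar F,$$

*Algorithm 2 converges to a critical point $x^*$ of $F$ with $F(x^*)\le\bar F$. Moreover, for all $k\geq0$,*

$$\|x^k-x^*\|+\|y^k-x^*\|+|F(x^k)-F(x^*)|+\operatorname{dist}\big(0,\partial F(x^k)\big)\le C\,s_0^{2^k}.\tag{3}$$

The idea is as follows. For small $\lambda$, the set $Y_\lambda$ moves along finitely many branches, and the cycles converge quadratically near each branch. Their region of convergence may shrink as $\lambda\to0$, but only like a power of $\lambda$. A predictor of sufficiently high order therefore lands inside it. The next proposition, proved in Appendix B, makes this precise.

**Proposition 3.1** *There is a null set $\mathcal N\subset\mathbb R^n$ such that, if $c\notin\mathcal N$ and Assumption 2 holds, there are $\bar\lambda\in(0,1)$, $\bar q,K\in\mathbb N$ and convergent power series $\phi_1,\dots,\phi_M$ with the following properties for every $\lambda\in(0,\bar\lambda]$.*

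(i) $Y_\lambda=\{\phi_1(\lambda^{1/\bar q}),\dots,\phi_M(\lambda^{1/\bar q})\}$.

(ii) *If $F_\lambda(x)\le\bar F$, then $\operatorname{dist}(x,Y_\lambda)^2\le\lambda^{-K}\big(F_\lambda(x)-F_\lambda(S_\lambda(x))\big)$.*

(iii) *Let $\bar x\in Y_\lambda$, $\|x-\bar x\|\le\lambda^K$ and $0<\eta\le\lambda^K$. Then $\|T_\lambda(x)-\bar x\|\le\lambda^{-K}\|x-\bar x\|$. The output $x^+$ of any $(\lambda,\eta)$-cycle started at $x$ satisfies*

$$\|x^+-\bar x\|\le\lambda^{-K}\max\{\|x-\bar x\|^2,\eta\}.$$

**Proof of Theorem 3.1** Take $\mathcal N$, $\bar\lambda$, $\bar q$ and $K$ from Proposition 3.1. Choose $\rho\in(0,1/2]$ and $B\ge1$ such that every $\phi_b$ is holomorphic, with norm at most $B$, on a neighborhood of the complex disc $|t|\le2\rho$. Set

$$D=B/\rho,\qquad \bar s=\min\{\rho,\ \bar\lambda,\ (15+D)^{-5}\}.$$

*Selecting a branch.* Sweeps do not increase $F_{\lambda_0}$ (Lemma A.1), and this function is bounded from below. Thus step 2 terminates at a point $x$ with $F_{\lambda_0}(x)\le\bar F$. By Proposition 3.1(ii),

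$$\operatorname{dist}(x,Y_{\lambda_0})^2\le s_0^{3r-Kq}\le s_0^{2r}.$$

Hence, for some $b$, the curve $\gamma(t)=\phi_b(t^{q/\bar q})$ satisfies

$$\|x-\gamma(s_0)\|\le s_0^r,\qquad \gamma(t)\in Y_{t^q}\ \text{ for } 0<t\le s_0 .\tag{4}$$

Since $q/\bar q$ is an integer and $2\rho\le1$, the curve $\gamma$ is also holomorphic and bounded by $B$ on the disc $|t|\le2\rho$. Cauchy's estimates give

$$\|\gamma^{(j)}(t)\|\le j!\,D^j\qquad\text{for } t\in[0,\rho] \text{ and } j\ge1.\tag{5}$$

*The cycles.* Fix $k$ and set $\kappa=s_k^{-r/10}$. Every node $t_l$ lies in $[s_k/2,s_k]\subset[s_k^2,s_k]$, so

$$(t_l^q)^{-K}\le s_k^{-2Kq}\le\kappa .$$

The tolerance $\eta=s_k^{2r^2}$ satisfies $\kappa\eta\le1$ and $\kappa^2\eta\le s_k^{r^2}$. Suppose that a cycle starts at distance $\delta\le1/\kappa$ from $\gamma(t_l)$. By Proposition 3.1(iii), it ends at a distance $\delta^+$ with $\kappa\delta^+\le\max\{(\kappa\delta)^2,s_k^{r^2}\}$. Iterating this bound, we find that if $\|\pi_{k-1}(t_l)-\gamma(t_l)\|\le\delta\le1/\kappa$, then

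$$\|y^{k,l}-\gamma(t_l)\|\le\max\big\{(\kappa\delta)^{2^{\nu_k}},\ s_k^{r^2}\big\}.\tag{6}$$

*The predictor.* Let $E_k=\max_l\|y^{k,l}-\gamma(t_l)\|$. The nodes have spacing $h_k/r$. On $[0,s_k]$, the absolute values of their Lagrange polynomials therefore sum to at most

$$\sum_{l=0}^{r-1}\frac{(rs_k/h_k)^{r-1}}{l!\,(r-1-l)!}=\frac{(2rs_k/h_k)^{r-1}}{(r-1)!}\le \mathrm e^{2r}\Big(\frac{s_k}{h_k}\Big)^{r-1}.$$

Apply the interpolation remainder formula to $\langle v,\gamma\rangle$ for unit vectors $v$, and use (5). This gives

$$\max_{0\le t\le s_k}\|\pi_k(t)-\gamma(t)\|\le D^rs_k^r+\mathrm e^{2r}(s_k/h_k)^{r-1}E_k .\tag{7}$$

*Induction.* We claim that, for all $k\ge0$,

$$E_k\le s_k^r\qquad\text{and}\qquad\max_{0\le t\le s_k}\|\pi_k(t)-\gamma(t)\|\le s_k^{4r/5}.\tag{8}$$

We will use the inequality $(15+D)^rs_k^r\le s_k^{4r/5}$, which follows from the choice of $\bar s$.

Let $k=0$. By (4) and (5), the starting error at every node is at most $\delta=(1+D)s_0^r\le s_0^{4r/5}$, so $\kappa\delta\le s_0^{r/2}$. Since $\nu_0=r$ and $2^{r-1}\ge r$, inequality (6) gives $E_0\le s_0^{r^2}$. Therefore

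$$(s_0/h_0)^{r-1}E_0\le s_0^{r^2-(r-1)^2}\le s_0^r,$$

and (7) yields (8).

Let $k\ge1$ and assume (8) for $k-1$. The starting errors are at most $\delta=s_{k-1}^{4r/5}=s_k^{2r/5}$, so $\kappa\delta\le s_k^{3r/10}$. Since $\nu_k=2$, inequality (6) gives

$$E_k\le\max\{s_k^{6r/5},s_k^{r^2}\}\le s_k^r.$$

Now $s_k/h_k=2$ and $2\mathrm e^2<15$, so (7) again yields (8).

*The limit.* Set $x^*=\gamma(0)$ and let $t\to0$ in (4). By closedness, $x^*\in X_0$, so $x^*$ is critical for $F$. By lower semi-continuity, $F(x^*)\le\bar F$. From (8) and Proposition 3.1(iii),

$$\|y^k-\gamma(s_k)\|\le s_k^r\le s_k,\qquad \|x^k-\gamma(s_k)\|\le s_k^{9r/10}\le s_k .$$

By (5), both points are within $(1+D)s_k$ of $x^*$. Lemma A.4 bounds the other two terms in (3). There are only $M$ possible limits, so $C$ can be chosen independently of $q$, $r$, $s_0$ and $x^{\rm in}$. □

**Remark 3.1** (i) The KL inequality is never used. Degeneracy of $x^*$ affects the cost of an outer iteration through $\bar q$ and $K$, but it does not affect the order of convergence.

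(ii) The tolerance $s_k^{2r^2}$ is a fixed power of the current accuracy $s_k$. To reach accuracy $\varepsilon$, the sweeps in the cycles thus need only $O(\log(1/\varepsilon))$ correct digits.

### 3.2 Hybrid Scheme

The constants in Theorem 3.1 are usually unknown. We follow the principle of the hybrid scheme in [14]: the fast method is used while a verifiable condition holds, and descent steps are taken otherwise.

> **Algorithm 3** Hybrid extrapolated NAM
>
> 1. **Input:** $c\in\mathbb R^n$, $x^{\rm in}\in\operatorname{dom}F$ and $\bar F>F(x^{\rm in})+\frac12\|x^{\rm in}-c\|^2$. Set $m=2$.
> 2. Run Algorithm 2 with $q=m$, $r=m^2$ and $s_0=1/m$. After each outer iteration, test whether
> $$\|x^k-y^k\|\le\sqrt{s_k},\qquad F(x^k)\le\bar F+\sqrt{s_k},\qquad \|y^k-y^{k-1}\|\le\sqrt{s_{k-1}},\tag{9}$$
> omitting the last test when $k=0$.
> 3. If a test fails, replace $x^{\rm in}$ by the point produced in step 2 of Algorithm 2, increase $m$ by one, and start a new run.

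**Theorem 3.2** *Let $c\notin\mathcal N$ and let Assumption 2 hold. Then Algorithm 3 increases $m$ only finitely many times. The iterates of its last run converge to a critical point $x^*$ of $F$ with $F(x^*)\le\bar F$, and*

$$\|x^k-x^*\|+|F(x^k)-F(x^*)|+\operatorname{dist}\big(0,\partial F(x^k)\big)=O\big(2^{-2^{k-1}}\big).$$

*In particular, these three quantities are at most $\varepsilon$ after a total of $O(\log\log(1/\varepsilon))$ sweeps, as $\varepsilon\to0$.*

**Proof** Step 2 of Algorithm 2 always terminates and does not increase $F_{\lambda_0}$. Since $\lambda_0=m^{-m}$ decreases with $m$, every run starts with $F_{\lambda_0}(x^{\rm in})\le\bar F$.

Suppose that every run fails a test. Then $m$ eventually equals a multiple of $\bar q$ that exceeds $\max\{20K,\,1/\bar s,\,4C^2\}$. Theorem 3.1 applies to this run. Since $2Cs_k\le\sqrt{s_k}$, inequality (3) implies all three tests in (9), a contradiction.

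Hence some run never fails. Its parameters need not satisfy the conditions of Theorem 3.1, so we argue from the tests alone. The third test shows that $y^k$ converges to a point $x^*$, with

$$\|y^k-x^*\|\le\sum_{j\ge k}\sqrt{s_j}=O(\sqrt{s_k}).$$

By the first test, $x^k=T_{\lambda_k}(y^k)$ satisfies a bound of the same order. Since $\lambda_k\to0$, the definition of $\mathcal P_i$ gives $x^*\in X_0$. The second test and lower semi-continuity give $F(x^*)\le\bar F$. The remaining estimates follow from Lemma A.4 and the bound $\sqrt{s_k}\le2^{-2^{k-1}}$.

Finally, only finitely many sweeps precede iteration $k=1$ of the last run, and each later iteration uses $2m^2(\mu+1)$ sweeps. □

The anchor can be drawn uniformly from a small ball around $x^{\rm in}$. Then $c\notin\mathcal N$ with probability one, and $\bar F$ can be taken arbitrarily close to $F(x^{\rm in})$.

## 4 Examples

### 4.1 More Inner Iterations Do Not Suffice

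For an integer $a\ge2$, let

$$F(z,u)=\tfrac12(z-u)^2+z^{2a}$$

on $\mathbb R^2$, where the first term is $G$. This problem satisfies all the assumptions of [14].

**Proposition 4.1** *Suppose that $0<8a|z^0|^{2a-2}\le1$. There is $C'>0$ such that, for every choice of the numbers of inner iterations, NAM with FISTA [14, Algorithm 1] satisfies*

$$|z^k|\ge C'(k+1)^{-1/(2a-2)}\qquad\text{for all } k\geq 0.$$

**Proof** We have $u^{k+1}=z^k$. By (10) below, the output of FISTA has no larger objective value than its input. Together with the convexity of $z^{2a}$, this gives

$$\tfrac12(z^{k+1}-z^k)^2\le(z^k)^{2a}-(z^{k+1})^{2a}\le2a|z^k|^{2a-1}|z^{k+1}-z^k|.$$

Hence

$$|z^k|\ge|z^{k+1}|\ge|z^k|\big(1-4a|z^k|^{2a-2}\big).$$

The last factor is at least $1/2$. It follows that $|z^k|^{-(2a-2)}$ increases in each iteration by at most a constant that depends only on $a$. □

The same proof applies to one inner iteration and to exact AM. All these schemes need $\Omega(\varepsilon^{-(2a-2)})$ sweeps to come within $\varepsilon$ of the minimizer, whereas Algorithm 3 needs $O(\log\log(1/\varepsilon))$.

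### 4.2 Nonnegative Matrix Factorization

Let $G(U,V)=\frac12\|UV-A\|_F^2$, and let $g_1,g_2$ be the indicator functions of the nonnegative matrices. Both blocks are convex. Assumption 1 holds with $L_1=1+\|V\|_F^2$ and $L_2=1+\|U\|_F^2$.

**Corollary 4.1** *The conclusions of Theorem 3.2 hold for every matrix $A$, every inner dimension, every feasible starting point and almost every anchor.*

**Proof** We verify Assumption 2. Let $(U,V)\in Y_\lambda$ with $\lambda>0$. Let $u$ be a column of $U$, let $v^T$ be the corresponding row of $V$, and let $c_u,c_v$ be the matching parts of the anchor. The complementarity conditions for $F_\lambda$ give

$$\lambda\langle u-c_u,u\rangle=-u^T(UV-A)v=\lambda\langle v-c_v,v\rangle .$$

By nonnegativity,

$$\|u\|\|v\|\le\|UV\|_F\le\|A\|_F+\sqrt{2\bar F}.$$

If $\|u\|\to\infty$ along a sequence of such points, then $v\to0$, which contradicts $\langle u-c_u,u\rangle=\langle v-c_v,v\rangle$. The same argument bounds $v$. □

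Thus neither the rank thresholds of [14, Sect. 3.2] nor an assumption of bounded iterates is needed.

### 4.3 Deblurring and Convex Problems

The regularized structured total least squares model of [14, Sect. 4] has a polynomial coupling term, an $\ell_1$ term and bounded level sets. Both blocks are convex, and $L_i$ can be taken as one plus the trace of the block Hessian. Hence Theorem 3.2 applies. If the image is the first block and $j_1=\infty$, a cycle has $d_0+2$ sweeps, where $d_0$ is the number of blur parameters. In the setting of [14] this is eight sweeps, whatever the size of the image. Accurate nested solves therefore shorten the cycles.

Suppose now that $F$ is convex and has a minimizer $\hat x$. Any $x\in Y_\lambda$ minimizes $F_\lambda$, so $\|x-c\|\le\|\hat x-c\|$ and Assumption 2 holds. Theorem 3.2 then gives R-quadratic convergence to a global minimizer. This includes all solvable least squares problems over the positive semidefinite cone, with or without strict complementarity.

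## 5 Conclusion

Two levels of extrapolation around the sweeps of NAM give global convergence at a doubly exponential rate, for every KL exponent and without any non-degeneracy assumption on the limit.

Like the KL rates that it improves, the result is asymptotic for each fixed problem. Its constants, including the start-up cost, depend on the problem and the anchor and may be very large. The parameters were chosen to keep the proof short, and we make no claim about practical performance. Compared with [14], we require more smoothness of $G$, subanalytic data in place of the KL property, and a proximal step in any non-convex block. Bounds that are uniform over families of problems remain open.

## Appendix

## A Results on Sweeps and Cycles

**Lemma A.1** *Fix $\lambda>0$. There is $\sigma>0$ such that*

$$F_\lambda(x)-F_\lambda(S_\lambda(x))\ge\sigma\|S_\lambda(x)-x\|^2\qquad\text{for all } x\in\operatorname{dom}F.$$

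*If the left-hand side tends to zero along a sequence in $\operatorname{dom}F$ that converges to $\bar x$, then $\bar x\in X_\lambda$.*

**Proof** Let $\Psi=G_\lambda(\cdot,x_{-i})+g_i$. In a convex block, the proximal gradient inequality [4, Lemma 2.3] gives

$$\Psi(z^{j})+\tfrac{\ell_i}2\|z^{j}-z^{j-1}\|^2\le\Psi(z^{j-1})+\tfrac{\ell_i}2\|\tilde z^{j-1}-z^{j-1}\|^2 .$$

Summation yields the standard estimate

$$\Psi(z^0)-\Psi(z^{j_i})\ge\frac{\ell_i}2\sum_{j=1}^{j_i}(1-\beta_j^2)\|z^j-z^{j-1}\|^2 .\tag{10}$$

An exact minimization decreases $\Psi$ by at least $\lambda/2$ times the squared step, by strong convexity. So does the single step in a non-convex block, because $\ell_i$ exceeds the block Lipschitz constant of $\nabla_iG_\lambda$ by at least $\lambda$.

Since $\ell_i\ge\lambda$, the decrease in a sweep is at least a fixed positive multiple of the sum of the squares of all its inner steps. The number of these steps is fixed, which proves the first claim.

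If the decrease tends to zero, all intermediate points of the sweeps tend to $\bar x$. We pass to the limit in $z^1=T_{\lambda,i}(z^0,x_{-i})$ or, for an exact minimizer $z$, in $z=T_{\lambda,i}(z,x_{-i})$. This gives $\bar x\in X_\lambda$. □

Let $\lambda>0$ and $\bar x\in X_\lambda$. Put $\zeta=-\nabla G_\lambda(\bar x)$ and $H=\nabla^2G_\lambda(\bar x)$. We call $\bar x$ *smooth* if each $P_i$ is $C^2$ near $(\bar x_i+\zeta_i/\ell_i,\ell_i)$. In this case $T_\lambda$ is $C^2$ near $\bar x$, and $T_\lambda(\bar x)=\bar x$.

By (2), we have $P_i(\bar x_i+\zeta_i/\ell,\ell)=\bar x_i$ for all $\ell>\ell_i$. The variation of the step size therefore contributes nothing to the derivative of $T_\lambda$ at $\bar x$. Writing $Q_i=D_wP_i(\bar x_i+\zeta_i/\ell_i,\ell_i)$, we obtain

$$DT_{\lambda,i}(\bar x)\xi=Q_i\big(\xi_i-\ell_i^{-1}(H\xi)_i\big).\tag{11}$$

We call a smooth point *regular* if $I-DT_\lambda(\bar x)$ is invertible.

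**Lemma A.2** *If $\bar x\in X_\lambda$ is regular, then $S_\lambda(\bar x)=\bar x$, the map $S_\lambda$ is $C^2$ near $\bar x$, and $I-DS_\lambda(\bar x)$ is invertible.*

**Proof** Let $A_i=Q_i(I-H_{ii}/\ell_i)$. In a convex block, $P_i(\cdot,\ell_i)$ is the nonexpansive gradient of a convex function. Thus $Q_i$ is symmetric and $0\preceq Q_i\preceq I$. Moreover, $\lambda I\preceq H_{ii}\preceq\ell_iI$. Hence the eigenvalues of $A_i$ lie in $[0,1)$.

If $j_i=\infty$, the block update is the unique solution of $z=T_{\lambda,i}(z,x_{-i})$. It is $C^2$ near $\bar x$ by the implicit function theorem. If $j_i<\infty$, the update is a composition of $C^2$ maps. In both cases it fixes $\bar x$. This proves the first two claims.

Suppose that $DS_\lambda(\bar x)\xi=\xi$. Each block is updated once in a sweep, so each linearized block update fixes $\xi$. By (11), a linearized proximal gradient step in block $i$ is $z\mapsto A_iz+b_i$, where $b_i$ depends only on $\xi_{-i}$. We claim that $\xi_i=A_i\xi_i+b_i$.

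This is immediate if $j_i\in\{1,\infty\}$. Otherwise the block is convex, and we set $\bar z=(I-A_i)^{-1}b_i$. Then

$$\xi_i-\bar z=R(A_i)(\xi_i-\bar z),$$

where the polynomial $R(a)$ is the $j_i$th FISTA iterate for the function $t\mapsto(1-a)t^2/2$, with unit step size and starting point $1$. For $a\in[0,1)$ the first step is nonzero, so (10) gives $|R(a)|<1$. Thus $I-R(A_i)$ is invertible and $\xi_i=\bar z$, which proves the claim.

The claim says that $\xi=DT_\lambda(\bar x)\xi$. By regularity, $\xi=0$. □

**Lemma A.3** *If $\bar x\in X_\lambda$ is regular, there is $\kappa\ge1$ with the following property. Whenever $\|v^0-\bar x\|\le1/\kappa$ and $0<\eta\le1/\kappa$, the output $x^+$ of a $(\lambda,\eta)$-cycle started at $v^0$ satisfies*

$$\|x^+-\bar x\|\le\kappa\max\{\|v^0-\bar x\|^2,\eta\}.$$

**Proof** Let $J=DS_\lambda(\bar x)$ and $\omega=\|v^0-\bar x\|^2+\eta$. By Lemma A.2 and Taylor's formula, for $j=0,\dots,\mu$ and $\omega\to0$,

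$$v^j-\bar x=J^j(v^0-\bar x)+O(\omega),\qquad v^{j+1}-v^j=(J-I)(v^j-\bar x)+O(\omega).\tag{12}$$

Since $J-I$ is invertible, the quantity $\|v^1-v^0\|^2+\eta$ lies between two positive multiples of $\omega$.

The minimal polynomial $\chi$ of $J$ has degree at most $\mu$. This is clear if $\mu=n$. If $j_1=\infty$, the sweep does not depend on $x_1$, so $\deg\chi\le\operatorname{rank}J+1\le n-d_1+1$. Also $\chi(1)\ne0$.

The coefficients of $\chi/\chi(1)$ are feasible in (1), and by (12) their objective value is $O(\omega^2)$. The minimizer $\alpha$ therefore satisfies

$$\|\alpha\|=O(1),\qquad \sum_j\alpha_j(v^{j+1}-v^j)=O(\omega).$$

The second relation in (12) now gives $(J-I)(x^+-\bar x)=O(\omega)$, and the result follows. □

**Lemma A.4** *For every bounded set there is $C''>0$ such that, if $\lambda\in[0,1]$ and the points $y$, $x=T_\lambda(y)$ and $x^*\in X_0$ lie in this set, then*

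$$|F(x)-F(x^*)|\le C''\|x-x^*\|,\qquad\operatorname{dist}(0,\partial F(x))\le C''(\|x-y\|+\lambda).$$

**Proof** Each of $x_i$ and $x_i^*$ minimizes a function $g_i+\frac\ell2\|\cdot-w\|^2$ with $(w,\ell)$ in a bounded set. Comparing each minimizer with the other point gives $|g_i(x_i)-g_i(x_i^*)|=O(\|x_i-x_i^*\|)$. The first bound follows, since $G$ is locally Lipschitz continuous.

For the second bound, let $\ell_i=L_i(y)+2\lambda$. The optimality conditions of the proximal steps show that the vector with blocks

$$\ell_i(y_i-x_i)+\nabla_iG(x)-\nabla_iG(y)-\lambda(y_i-c_i)$$

belongs to $\partial F(x)$. Its norm is $O(\|x-y\|+\lambda)$. □

## B Proof of Proposition 3.1

We use the following standard properties of definable sets [10, 20, 21].

- **(D1)** Objects described by first-order formulas in definable data are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. For small $\lambda>0$, a definable family of finite sets indexed by $\lambda$ is traced by finitely many definable curves.
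- **(D2)** A definable map on an open subset of $\mathbb R^m$ is $C^2$ outside a relatively closed definable set of dimension less than $m$. Definable maps do not increase dimension, and injective ones preserve it. The dimension of a set is at most that of a projection of it plus the largest dimension of a fiber. For nonempty $Z$, we have $\dim(\overline Z\setminus Z)<\dim Z$. A definable set covered by countably many definable sets of dimension at most $d$ has dimension at most $d$.
- **(D3)** If $\psi$ is bounded and definable on $(0,\epsilon)$, then for some $q\in\mathbb N$ the map $t\mapsto\psi(t^q)$ is given by a convergent power series for small $t>0$ (Puiseux's lemma). Every definable function on $(0,\epsilon)$ is bounded near zero by $\lambda^{-K}$ for some $K$.

**Lemma B.1** *There is a null set $\mathcal N\subset\mathbb R^n$ such that, for each $c\notin\mathcal N$ and all but finitely many $\lambda>0$, every point of $X_\lambda$ is regular.*

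**Proof** Let $Z$ be the definable set of pairs $(c,\lambda)$ for which $X_\lambda$ contains a point that is not regular. It suffices to show that $Z$ is null. Indeed, by Fubini's theorem, almost every $c$-section of $Z$ is then null, and hence finite by (D1).

*Points that are not smooth.* Let $\mathcal P_i'$ be the set of $(w,\ell,z)\in\mathcal P_i$ such that $P_i$ is not $C^2$ near $(w,\ell)$. The graph of $P_i$ has dimension $d_i+1$. The set $\mathcal P_i'$ lies in the union of the frontier of this graph and the part of the graph over a set of dimension at most $d_i$. Thus $\dim\mathcal P_i'\le d_i$.

Let $\Gamma_i$ be the definable set of pairs $(x_i,\zeta_i)$ that satisfy the inequality in (2) for some value of $\ell_i$. Two pairs that satisfy it with $\ell_i=N\in\mathbb N$ obey

$$\langle\zeta_i-\zeta_i',x_i-x_i'\rangle\ge-N\|x_i-x_i'\|^2.$$

The map $(x_i,\zeta_i)\mapsto\zeta_i+(N+1)x_i$ is therefore injective on such pairs. Taking the union over $N$, we get $\dim\Gamma_i\le d_i$.

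Now let $\Sigma_i$ be the set of triples $(x,\zeta,\lambda)$ with $\lambda>0$ such that $(x_j,\zeta_j)\in\Gamma_j$ for all $j\ne i$ and

$$\big(x_i+\zeta_i/\ell_i,\ \ell_i,\ x_i\big)\in\mathcal P_i',\qquad\text{where } \ell_i=L_i(x)+2\lambda .$$

Recall that $L_i$ does not depend on $x_i$. Once $(x_{-i},\zeta_{-i})$ is fixed, the displayed element of $\mathcal P_i'$ determines $(x_i,\zeta_i,\lambda)$. Hence

$$\dim\Sigma_i\le(n-d_i)+d_i=n.$$

If $x\in X_\lambda$ is not smooth and $\zeta=-\nabla G_\lambda(x)$, then $(x,\zeta,\lambda)\in\Sigma_i$ for some $i$, and $c=x+(\nabla G(x)+\zeta)/\lambda$. The corresponding pairs $(c,\lambda)$ thus lie in a definable subset of $\mathbb R^{n+1}$ of dimension at most $n$, which is null.

*Smooth points.* Consider $\Phi(x,c,\lambda)=x-T_\lambda(x)$ on the open set where each $P_i$ is $C^2$ near its argument. At a zero of $\Phi$, take any $\xi\in\mathbb R^n$ and set

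$$\dot c_i=\big((H\xi)_i-\ell_i\xi_i\big)/\lambda .$$

The derivative of $T_{\lambda,i}$ with respect to $c$ in the direction $\dot c$ is $\lambda\ell_i^{-1}Q_i\dot c_i$, which cancels (11). Hence $D\Phi\,(\xi,\dot c,0)=\xi$, and $D\Phi$ is onto.

The zero set of $\Phi$ is therefore a $C^2$ manifold of dimension $n+1$. Its projection to $(c,\lambda)$ is singular exactly where $I-DT_\lambda(x)$ is singular. By Sard's theorem, the corresponding pairs $(c,\lambda)$ form a null set. □

**Proof of Proposition 3.1** Fix $c\notin\mathcal N$. For all sufficiently small $\lambda>0$, every point of $X_\lambda$ is regular, and the level set $\{F_\lambda\le\bar F\}$ is nonempty and compact.

The set $Y_\lambda$ is nonempty, because by Lemma A.1 it contains the cluster points of any sequence of sweeps started in this level set. It is compact, and its points are isolated by regularity. Hence it is finite. By (D1), it is traced for small $\lambda$ by finitely many definable curves. These are bounded by Assumption 2. Applying (D3) and taking a common multiple of the exponents proves (i).

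Next, fix a small $\lambda$. We show that (ii) and (iii) hold with $\lambda^{-K}$ and $\lambda^K$ replaced by $\kappa$ and $1/\kappa$, for some finite $\kappa\geq1$. For (iii), this follows from Lemma A.3, the smoothness of $T_\lambda$ near $Y_\lambda$ and the finiteness of $Y_\lambda$.

If (ii) failed for every $\kappa$, there would be points $w^j$ in the level set with

$$\operatorname{dist}(w^j,Y_\lambda)^2>j\big(F_\lambda(w^j)-F_\lambda(S_\lambda(w^j))\big).\tag{13}$$

By compactness, we may assume that $w^j\to\bar x$. The left-hand side of (13) is bounded, so Lemma A.1 gives $\bar x\in Y_\lambda$. By Lemma A.2, there is $\sigma'>0$ with $\|S_\lambda(w^j)-w^j\|\ge\sigma'\|w^j-\bar x\|$ for large $j$. By Lemma A.1, the right-hand side of (13) is then at least $j\sigma\sigma'^2\|w^j-\bar x\|^2$. This contradicts (13) for large $j$.

Finally, the validity of (ii) and (iii) with the constant $\kappa$ is a first-order statement about $(\lambda,\kappa)$, because a cycle involves a fixed number of definable operations. The statement remains true when $\kappa$ increases. The infimum of the admissible $\kappa\ge1$, plus one, is thus an admissible constant that depends definably on $\lambda$. By (D3), it is at most $\lambda^{-K}$ for some $K\in\mathbb N$ and all small $\lambda$. This proves (ii) and (iii). □
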